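# K-Winner Classifiers with Dissenting Prototypes: Growth Function and Generalization

Claude

*Autonomous unpublished manuscript*

***Abstract*—A k-winner classifier with $N_h$ fixed prototypes accepts a pattern only if its $k$ nearest prototypes carry the same label. Its growth function for $N_c$ classes is known to be $N_c^{\lfloor N_h/k\rfloor}$. The paper removes the unanimity requirement and lets up to $t$ winners dissent. As $t/k\to0$, the logarithm of the growth function on $n\ge N_h/k$ patterns is at most $(1+o(1))(N_h/k)\max\{\ln N_c,(t/k)\ln(nk/N_h)\}$. This value is attained, leading constant included, over a wide range of parameters. A second bound, independent of $n$, shows that the unanimous exponent survives about $\sqrt{k/\ln k}$ dissenters, which is optimal up to the logarithm. The generalization bound originally associated with the model is shown to fail when training patterns are discarded. A valid replacement is proved, which is independent of the number of classes and, for moderate dissent, removes both logarithmic factors from the optimal large-margin bound.**

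***Index Terms*—Generalization bounds, growth function, pattern classification, reject option, vector quantization.**

## I. Introduction

THE CAPACITY of a prototype-based classifier depends on what the training process may adjust. When positions and labels are both free, the Vapnik–Chervonenkis (VC) dimension [1] grows with the dimension $D$ of the data space [2]. For $N_h$ prototypes and $D\ge4$, it has order $DN_h\log N_h$ [3]. The K-winner machine (KWM) of Ridella, Rovetta, and Zunino [4] avoids this dependence by fixing the positions and learning only the labels. Its building block, the k-winner classifier (kWC), answers when the $k$ nearest prototypes are unanimous. The main result of [4, Theorems 2 and 4] is that the growth function for $N_c$ classes is

$$\mathrm{GF}(n)=N_c^{\lfloor N_h/k\rfloor}\tag{1}$$

once the number $n$ of patterns is large enough.

Formula (1) is exact, but it rests entirely on unanimity. Its proof uses the fact that two accepted patterns with a common winner have the same class, and one dissenting prototype destroys this property. The natural relaxation, due to Hellman [5] for nearest-neighbor rules, tolerates up to $t$ dissenters. Only general bounds appear to be available for it. With two classes, the prototype labels define a linear separator of the indicator vectors of the winner sets, with normalized margin $(k-2t)/\sqrt{kN_h}$. For $t\le k/16$, margin theory [1], Sauer's lemma [6], and direct counting then give

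$$\ln \mathrm{GF}(n)=O\Big(\min\Big\{\frac{N_h}{k}\ln\frac{enk}{N_h},\ N_h\Big\}\Big),\qquad n\ge N_h/k .\tag{2}$$

For large $n$, this loses the whole factor $k$ gained in (1).

The present paper proves a bound that contains (1) as the case $t=0$. It reduces the coefficient of $\ln n$ in (2) by the factor $t/k$, and it reduces the limiting value from $N_h$ to $O(N_h/k+N_h(t/k)^2\ln(k/t))$. A refinement identifies the leading constant and the sample size at which dissent begins to matter. For very large samples, a factor $O(\ln(k/t))$ remains between the upper and lower bounds.

The paper also revisits generalization. A planar example shows that the error bound deduced from (1) in [4] is not valid in general. A corrected bound is then proved and compared with the optimal margin bound of Larsen and Schalburg [7].

Several ingredients come from earlier work. Labelings are counted through the mistakes of an on-line predictor, as in [8]. The predictor may abstain, as in [9], and its mistakes are recorded by a small "fingerprint," in the spirit of [10]. The generalization proof uses the PAC-Bayesian change of measure [11] and random subsampling of voters [12].

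Section II defines the classifier. Section III states the results. Section IV builds the domains used for the lower bounds, and Section V discusses what remains open.

## II. The k-Winner Classifier with Dissent

### A. Prototypes and Calibrations

As in [4], the prototypes $\mathbf w_1,\dots,\mathbf w_{N_h}\in\mathbb R^D$ are fixed before the sample is drawn. There are $N_c\ge2$ classes, and $1\le k\le N_h$. The *winner set* $\mathrm W_k(\mathbf x)$ consists of the indexes of the $k$ prototypes nearest to $\mathbf x$, with ties broken by index. A *calibration* $c$ assigns a class $c_i$ to each prototype. The KWM chooses $c_i$ by a majority vote of the training patterns nearest to $\mathbf w_i$. The upper bounds below cover all calibrations.

### B. Run-Time Operation

Let $t$ be an integer with $0\le t<k/2$.

> **The $(k,t)$-Winner Classifier, $(k,t)$WC**
>
> 0. Input: a pattern $\mathbf x$ and a calibration $c$.
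> 1. Compute $\mathrm W_k(\mathbf x)$.
> 2. If at least $k-t$ winners have the same class $y$, output $y$. Otherwise discard $\mathbf x$.

The case $t=0$ is the kWC. A *configuration* of $n$ patterns is a list of classes that some calibration outputs on them without any discard. Following [4], $\mathrm{GF}(n)$ is the largest number of configurations over all prototype sets and all lists of $n$ patterns. It is nondecreasing in $n$, because patterns may be repeated.

Throughout the paper, $n\ge d$ and

$$d=\frac{N_h}{k},\qquad \alpha=\frac tk,\qquad \Lambda=\min\Big\{\ln\frac nd,\ 6t\ln\frac1\alpha\Big\},\qquad \Phi=\max\{\ln N_c,\ \alpha\Lambda\},\tag{3}$$

with $\Lambda=0$ when $t=0$. The symbol $\binom{u}{\le v}$ means $\sum_{j\le v}\binom uj$. The letter $C$ and the $O$ notation stand for absolute constants.

## III. Theory for the $(k,t)$WC Model

This section states the theorems and comments on them. The proofs are collected in Appendix B.

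### A. Growth Function of a $(k,t)$WC

The first bound is explicit.

*Theorem 1:* Let $b$ be an integer with $2t<b\le(k+1)/2$. Put $m=\lfloor N_h/(k-2b+2)\rfloor$ and $s=\lfloor mt/(b-2t)\rfloor$. In every dimension $D$,

$$\mathrm{GF}(n)\le N_c^{\,m+s}\min\left\{\binom n{\le s},\ \binom{k(m+s)}{\le (t+1)s}\right\}.\tag{4}$$

In particular, if $t\le k/16$, then

$$\ln\mathrm{GF}(n)\le 21\,d\,\Phi .\tag{5}$$

For $t=0$ and $b=1$, the right-hand side of (4) is exactly (1). The second term of the minimum shows that independence of both $D$ and $n$ persists under dissent. The main theorem brings the constant in (5) down to one.

*Theorem 2:* If $1\le t\le k/16$, then in every dimension $D$,

$$\ln\mathrm{GF}(n)\le\Big(1+C\alpha^{1/3}\ln\frac1\alpha\Big)\,d\,\max\{\ln N_c,\ \alpha\Lambda\}.\tag{6}$$

The two contributions combine as a maximum because they compete for the same prototypes. The first comes from small groups of prototypes that are labeled independently. The second comes from exceptions hidden inside large groups that nearly always agree. Both occur.

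*Theorem 3:* Let $D\ge2k$. Then $\ln\mathrm{GF}(n)\ge\lfloor d\rfloor\ln N_c$. Moreover, for $t\ge1$ and $0<\theta\le1$,

$$\ln\mathrm{GF}(n)\ge\Big\lfloor\frac{\alpha d}{1+\theta+\alpha}\Big\rfloor\min\Big\{\ln\frac nd,\ \frac{\theta^2t}{6}\Big\}.\tag{7}$$

Combining Theorems 2 and 3, with $\theta$ tending to zero slowly enough, gives the following.

*Corollary:* Let $D\ge2k$, $t\ge1$, and $t/k\to0$.

1) If $\alpha d\to\infty$ and $\ln(n/d)=o(t)$, then

$$\ln\mathrm{GF}(n)=(1+o(1))\,\frac{N_h}{k}\max\Big\{\ln N_c,\ \frac tk\ln\frac{nk}{N_h}\Big\}.\tag{8}$$

2) If $d\to\infty$, and either $n\le d\,N_c^{k/t}$ or $6t^2\ln(k/t)\le k\ln N_c$, then

$$\mathrm{GF}(n)=N_c^{(1+o(1))N_h/k}.$$

Dissent is therefore asymptotically free until $n$ reaches $dN_c^{k/t}$. Beyond that point, within the range of (8), the growth is polynomial of degree about $tN_h/k^2$, whereas (2) allows degree of order $N_h/k$.

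For a fixed number of classes, the exponent of (1) holds at all sample sizes when $t$ is at most a small multiple of $\sqrt{k/\ln k}$. This is nearly the limit. If $\alpha d\ge3$, then (7) with $\theta=1$ gives $\sup_n\ln\mathrm{GF}(n)\ge dt^2/(36k)$, which exceeds the exponent of (1) by an unbounded factor when $t/\sqrt k\to\infty$.

### B. Generalization Performance of a $(k,t)$WC

Consider $n$ independent training patterns from the data distribution. Let $N(k)$ be the number accepted by the kWC, and let $\nu(k)$ be the error rate among these. Let $\pi(k)$ be the true error probability conditional on acceptance. For two classes, [4, (6) and (7)] asserts that, with probability at least $1-\eta$,

$$\pi(k)\le\nu(k)+\frac{\varepsilon}{2}\Big(1+\sqrt{1+\frac{4\nu(k)}{\varepsilon}}\Big),\qquad \varepsilon=\frac4{N(k)}\Big(\lfloor d\rfloor\ln2+\ln\frac4\eta\Big).\tag{9}$$

The derivation applies Vapnik's theorem on the region of accepted patterns. That region changes with the calibration, however, and the effect cannot be neglected.

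*Theorem 4:* Let $D=N_c=2$, $N_h=2k-1$, and $p_0<1$. For every sufficiently large $k$ there is a prototype set with the following property. For every sufficiently large $n$ there is a distribution under which, with probability at least $p_0$, the majority-calibrated kWC satisfies

$$N(k)\ge \frac n3,\qquad \pi(k)\ge\nu(k)+\frac16\sqrt{\frac kn}.$$

Here $\lfloor d\rfloor=1$, so (9) would limit the gap to $(1+o(1))\sqrt{12\ln(8/\eta)/n}$. Hence (9) fails for large $k$. The counting formula (1) is not affected.

A valid bound is obtained by charging for discarded training patterns. Define the following quantities:

- $\bar\nu(c)$ is the fraction of all $n$ training patterns that the $(k,t)$WC misclassifies or discards.
- $\bar\pi(c)$ is the probability that at most half of the winners of a new pattern carry its true class.

The quantity $\bar\pi(c)$ bounds the probability that the $(k,t)$WC outputs a wrong class. It also bounds the error of the plurality vote of the $k$ winners, which never discards.

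*Theorem 5:* Let $0\le t\le k/16$ and $0<\eta<1$. For every distribution, with probability at least $1-\eta$, all calibrations satisfy

$$\bar\pi(c)\le\bar\nu(c)+C\sqrt{\bar\nu(c)\,\bar\varepsilon}+C\bar\varepsilon,\qquad \bar\varepsilon=\frac{d(1+\alpha\Lambda)+\ln(1/\eta)}{n}.\tag{10}$$

Neither $D$ nor $N_c$ appears in (10). For comparison, the bound of [7], which is optimal for general large-margin separators, gives in the two-class case

$$\bar\pi\le\bar\nu+C\sqrt{\bar\nu\,\frac{d\ln(e/\bar\nu)+\ln(e/\eta)}{n}}+C\,\frac{d\ln(en/d)+\ln(e/\eta)}{n}.\tag{11}$$

The factor $1+\alpha\Lambda$ never exceeds $\ln(en/d)$. It is bounded by a constant if $t=0$, if $n\le de^{k/t}$, or if $t^2\ln(k/t)\le k$. In each of these cases, (10) removes both logarithms that multiply $d$ in (11). The next result shows that the dependence on $d$ and $\alpha$ is necessary.

*Theorem 6:* Let $D\ge2k$ and $d\ge2$, and suppose that $t=0$ or $\alpha d\ge6$. There are a prototype set and a distribution such that, with probability at least $1/5$, some calibration has $\bar\nu(c)=0$ and

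$$\bar\pi(c)\ge\frac{d\,\big(1+\alpha\min\{\ln(n/d),t\}\big)}{Cn}.$$

### C. Relevance to the KWM

A KWM that reaches agreement level $k$ on a pattern gives the same answer as the kWC. Theorem 5 therefore bounds the probability that it errs with agreement level at least $k$. Replacing $\eta$ by $\eta/N_h^2$ makes the bound simultaneous over all admissible $k$ and $t$, so that $t$ can be chosen after training. A larger $t$ lowers $\bar\nu$, at the price shown in (10). To bound the conditional error, one divides by the acceptance probability, which can be estimated from fresh unlabeled patterns.

## IV. Worst-Case Domains

### A. High-Dimensional Domain: Block Systems

For $D\ge2k$, the classical construction of neighborly polytopes [13] makes every set of $k$ prototypes a winner set. Choose distinct angles $\varphi_i\in[0,2\pi)$ and put

$$\mathbf w_i=(\cos\varphi_i,\sin\varphi_i,\dots,\cos k\varphi_i,\sin k\varphi_i).$$

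Given a $k$-set $S$, let $\mathbf x$ list the nonconstant coefficients of the trigonometric polynomial $-\prod_{i\in S}(1-\cos(\varphi-\varphi_i))$. Then $\langle\mathbf x,\mathbf w_i\rangle$ is maximal exactly for $i\in S$. All prototypes have the same norm, so $\mathrm W_k(\mathbf x)=S$.

A *$(B,M)$-system* consists of $B$ disjoint blocks of prototypes, each containing $M$ winner sets that pairwise share at most $t$ prototypes. One pattern is associated with each winner set. Start with all prototypes in class 1, select at most one winner set per block, and move its prototypes to class 2. The $(k,t)$WC then outputs class 2 on the selected patterns and class 1 on all the others. This operation is called *flipping*.

Disjoint winner sets form a $(\lfloor d\rfloor,1)$-system. For $t\ge1$, a second system comes from Gilbert's greedy construction of codes [14]. Let $Q=\lceil(1+\theta)/\alpha\rceil$. Take a maximal set of words in $\{1,\dots,Q\}^k$ that pairwise agree in at most $t$ places. A random word agrees with a given one in $k/Q\le t/(1+\theta)$ places on average. By the Chernoff bound of Appendix A, it agrees in at least $t$ places with probability at most $e^{-\theta^2t/6}$. Maximality therefore gives at least $e^{\theta^2t/6}$ words.

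Each word selects one entry from every row of a $k\times Q$ block of prototypes. Since $Q\le(1+\theta+\alpha)/\alpha$, a $(B,M)$-system exists for

$$B=\Big\lfloor\frac{\alpha d}{1+\theta+\alpha}\Big\rfloor,\qquad 1\le M\le\big\lceil e^{\theta^2t/6}\big\rceil.\tag{12}$$

### B. Planar Domain: Hub and Rim

Place $k\ge2$ equally spaced *rim* prototypes $\mathbf v_1,\dots,\mathbf v_k$ on the unit circle. Choose $r_0\in(1/2,1)$ with $2r_0\cos(2\pi/k)<1$, and put $\mathbf x_j=r_0\mathbf v_j$. Then

$$\|\mathbf x_j-\mathbf v_j\|<\|\mathbf x_j\|<\|\mathbf x_j-\mathbf v_i\|\qquad(i\ne j).$$

Add $k-1$ distinct *hub* prototypes sufficiently close to the origin. The nearest prototype to $\mathbf x_j$ is $\mathbf v_j$, and its other winners are the hub prototypes. If the hub is labeled "+", then $\mathbf x_j$ is accepted exactly when $\mathbf v_j$ is labeled "+". The calibration can thus select any of $2^k$ acceptance regions, although $\lfloor N_h/k\rfloor=1$.

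## V. Discussion and Conclusion

The small growth function of a k-winner classifier does not require unanimity. It persists at all sample sizes for nearly $\sqrt k$ dissenters. For larger dissent, (8) describes the transition to polynomial growth with the correct constant. The same quantities control generalization once discarded training patterns are counted.

Some questions remain open. When $\ln(n/d)$ is much larger than $t$, the upper and lower bounds can differ by a factor of order $\ln(k/t)$. Any family of $k$-sets with pairwise intersections at most $t$ forms a block. Removing the logarithm from (6) would therefore prove that the greedy construction of such constant-weight codes is optimal, up to a constant in the exponent. This is not settled here.

The lower bounds use $D\ge2k$, and (7) is useful only when $\alpha d$ exceeds a constant. Some restriction of the latter kind is necessary, since (4) with $b=\lceil k/4\rceil$ gives $\mathrm{GF}(n)\le N_c^{2d}$ when $\alpha d<1/16$. Finally, the constants in Theorem 5 are large and would need to be reduced for numerical use.

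## Appendix A: Standard Inequalities and the Marking Algorithm

Entropy $H$ is measured in nats. If $R$ is a random subset of a set with at most $u$ elements, and $0<\lambda\le u$, then

$$H(R)\le \mathbb E|R|\,\ln(u/\lambda)+\lambda.\tag{13}$$

This is Gibbs' inequality for the weights $e^{-\lambda}(\lambda/u)^{|R|}$, whose sum is at most one. In particular, $\ln\binom u{\le v}\le v\ln(u/\lambda)+\lambda$.

The following known facts are also used.

- *Chernoff bound* [15]. A binomial variable with mean at most $\mu$ is at least $(1+\theta)\mu$ with probability at most $e^{-\theta^2\mu/3}$, for $0<\theta\le1$.
- *Binomial median* [16]. A binomial variable with mean $\mu$ is at least $\lfloor\mu\rfloor$ with probability at least $1/2$.
- *Bounded differences* [17]. Suppose that a function of at most $u$ independent signs changes by at most 2 when one sign changes. It exceeds its mean by more than $\sqrt{2u\xi}$ with probability at most $e^{-\xi}$.
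- *Contraction* [17]. For independent uniform signs $\sigma_z$ and an $\ell$-Lipschitz function $\psi$, one has $\mathbb E\sup_c\sum_z\sigma_z\psi(v_c(z))\le \ell\,\mathbb E\sup_c\sum_z\sigma_zv_c(z)$.

The counting proofs use the following procedure. Each prototype carries at most one *mark*, which is a class.

> **The Marking Algorithm**
>
> 0. Input: winner sets $S_l$ with classes $y_l$; an integer $b$ with $2t<b\le(k+1)/2$; initial marks; optionally, a default class $g_l$ for each $l$.
> 1. For each $l$ in turn:
>
>    a) If at most $2b-2$ prototypes of $S_l$ are marked, call $l$ *fresh*. Guess $g_l$ if defaults are given, and otherwise make no guess.
>
>    b) If $l$ is not fresh, guess the first class that occurs in at least $b$ marks on $S_l$. If there is none, make no guess.
>
>    c) Unless a correct guess was made, write a new mark $y_l$ on every prototype of $S_l$, replacing any old mark. This *update* is an *opening* if $l$ is fresh and a *repair* otherwise.

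*Lemma 1:* Suppose that calibration $c$ outputs the classes $y_l$. Call a mark on prototype $i$ *false* if it differs from $c_i$. Suppose that there are $Z_0$ false initial marks, $m'$ openings, and $s'$ repairs.

1) The sets of previously unmarked prototypes at different openings are disjoint, and each has at least $k-2b+2$ elements.

2) $(b-2t)s'\le Z_0+tm'$.

3) Before a repair with a wrong guess $y$, at least $t+1$ of the marks $y$ on $S_l$ are false. Conversely, at any step, if $c_i\ne y$ for $t+1$ winners, then $y_l\ne y$.

*Proof:* Part 1 holds because a marked prototype stays marked.

After an update, $S_l$ carries at most $t$ false marks, so an opening adds at most $t$ of them. Before a repair, at least $b$ marks on $S_l$ differ from $y_l$. This is clear if the guess is wrong. If there is no guess, at most $b-1$ of at least $2b-1$ marks equal $y_l$. At least $b-t$ of the differing marks are false, because at most $t$ winners have $c_i\ne y_l$. A repair therefore lowers the number of false marks by at least $b-2t$, which proves part 2.

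The same count, with $b-t\ge t+1$, gives the first statement of part 3. The converse is the definition of the classifier. Q.E.D.

## Appendix B: Proofs of Theorems 1–6

***Theorem 1:*** *Bound (4) holds for $2t<b\le(k+1)/2$, and (5) holds for $t\le k/16$.*

*Proof:* Given a configuration, choose a calibration that produces it. Run the algorithm without initial marks or defaults. By Lemma 1, there are at most $m$ openings and $s$ repairs. Record the classes at the updates as a word of length $m+s$, padded if necessary. A decoder that knows the winner sets and this word can replay the run, and so recover the configuration, provided that it can recognize wrong guesses.

One way is to list the positions of the wrong guesses, of which there are at most $s$. This gives the first term of the minimum in (4).

Alternatively, number the marks in the order in which they are written, using at most $k(m+s)$ numbers. For each wrong guess, put into a set $F$ the numbers of $t+1$ false marks supplied by Lemma 1. Then $|F|\le(t+1)s$, and every mark in $F$ is false. By part 3 of the lemma, a guess $y$ is wrong if and only if at least $t+1$ current marks $y$ on $S_l$ belong to $F$. The decoder can test this condition, which gives the second term.

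For (5), take $b=\lceil k/4\rceil$. Then $k-2b+2\ge k/2$ and $b-2t\ge k/8$, so $m\le2d$ and $s\le16\alpha d\le d$. The case $t=0$ is immediate. For $t\ge1$, apply (13) with $(u,\lambda)=(n,d)$ and with $(u,\lambda)=(3N_h,3\alpha^2N_h)$. The logarithms of the two terms in the minimum are at most

$$16\alpha d\ln\frac nd+d\qquad\text{and}\qquad 64\alpha dt\ln\frac1\alpha+3\alpha dt\le96\alpha dt\ln\frac1\alpha .$$

Hence $\ln\mathrm{GF}(n)\le d(3\ln N_c+1+16\alpha\Lambda)\le21d\Phi$. Q.E.D.

***Theorem 2:*** *Bound (6) holds for $1\le t\le k/16$.*

*Proof:* Put $\beta=\alpha^{1/3}$. By (5), one may assume $\beta\le1/20$. The algorithm will be run with $b=\lceil\beta k\rceil$, so that $2b-2\le2\beta k$ and $b-2t\ge\beta k/2$.

Fix the winner sets $S_l$ of the patterns. Two patterns that share more than $2t$ winners have the same class in every configuration, so deleting one of them does not decrease the count. Assume therefore that all pairwise intersections have at most $2t$ elements.

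Choose one calibration per configuration. Let $c$ be uniform among these, and let $Y=(Y_l)$ be its output. The quantity to be bounded is $H(Y)$, which is at most $21d\Phi$ by (5). For class-valued random variables, $\delta(U,V)=\Pr(U\ne V)$ satisfies the triangle inequality. Also $\sum_{i\in S_l}\delta(c_i,Y_l)\le t$ for every $l$.

*1) Heavy and light prototypes.* Call $i$ *heavy* if at least $k/\beta$ prototypes $j$ satisfy $\delta(c_i,c_j)\le\beta^2$, and *light* otherwise. Let $L$ be the number of light prototypes.

Let $I$ be a maximal set of heavy prototypes with pairwise distances greater than $2\beta^2$. Their balls of radius $\beta^2$ are disjoint, so $|I|\le\beta d$. Every heavy prototype has a *representative* in $I$ within distance $2\beta^2$.

Call $i\in S_l$ *typical for $l$* if $\delta(c_i,Y_l)\le\beta^2/2$. At most $2t/\beta^2=2\beta k$ winners of a pattern are not typical. Suppose that $i$ is typical for $\kappa=\lceil2/\beta\rceil$ patterns. All typical winners of these patterns lie within $\beta^2$ of $i$, and their number is at least

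$$\kappa(1-2\beta)k-\binom\kappa2 2t\ \ge\ \kappa k(1-2\beta-3\beta^2)\ \ge\ k/\beta .$$

Thus $i$ is heavy, and a light prototype is typical for at most $2/\beta$ patterns.

Let $J$ be the set of patterns with more than $3\beta k$ light winners. Each has more than $\beta k$ light typical winners, so $|J|\le2d/\beta^2$.

*2) Revealing the uncertain classes.* First reveal $Y_l$ for all $l\in J$. Then, while some pattern has no class of conditional probability at least $1-\beta\alpha$, reveal the class of the first such pattern. Each of these later answers multiplies the number of surviving configurations by less than $1-\beta\alpha$. The list $\tau$ of all answers therefore has length at most

$$|J|+\frac{H(Y)}{\beta\alpha}\le\frac{22d\Phi}{\beta^4}.$$

Run the algorithm without defaults on the revealed patterns, in the order of revelation. Initially mark each heavy prototype with the label of its representative. Then $\mathbb EZ_0\le2\beta^2N_h$, and only light prototypes are unmarked. Lemma 1 gives

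$$m'\le\frac{L}{(1-2\beta)k}\le2d,\qquad \mathbb Es'\le\frac{2\beta^2N_h+2td}{\beta k/2}\le5\beta d .$$

The next pattern to be revealed is a function of the previous answers. Hence $\tau$ is determined by the labels on $I$, the classes at the openings, and the set of (position, class) pairs of the repairs. Applying (13) to the last set with $\lambda=\beta d$ gives

$$H(\tau)\le\Big(\beta d+\frac{L}{(1-2\beta)k}\Big)\ln N_c+5\beta d\ln\frac{22N_c\Phi}{\beta^5}+\beta d .$$

Since $\Phi\ge\ln N_c\ge\ln2$ and $\ln\Phi\le\Phi$, it follows that

$$H(\tau)\le\frac Lk\ln N_c+O\Big(\beta\ln\frac1\beta\Big)d\Phi.\tag{14}$$

*3) Counting the remaining exceptions.* Fix a value of $\tau$. In this step and the next, probabilities are conditional on it, while the sets of heavy and light prototypes stay as defined above.

Let $g_l$ and $\hat c_i$ be most probable values of $Y_l$ and $c_i$, and put $\rho_i=\Pr(c_i\ne\hat c_i)$. The stopping rule gives $\Pr(Y_l\ne g_l)\le\beta\alpha$. Hence

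$$\sum_{i\in S_l}\rho_i\le\sum_{i\in S_l}\Pr(c_i\ne g_l)\le t+\beta\alpha k=(1+\beta)t.\tag{15}$$

If $\hat c_i\ne g_l$, then $\Pr(c_i\ne g_l)\ge1/2$. By (15), at most $3t$ winners of $l$ are of this kind.

Run the algorithm anew on all patterns, with defaults $g_l$ and no initial marks. At an opening, $Y_l\ne g_l$, and so $l\notin J$. Let $S'_l$ consist of the winners that are heavy, were previously unmarked, and satisfy $c_i=Y_l$ and $\hat c_i=g_l$. Then

$$|S'_l|\ge k-3\beta k-2\beta k-t-3t\ge(1-6\beta)k .$$

The sets $S'_l$ are disjoint, and all their elements satisfy $c_i\ne\hat c_i$, which implies $\rho_i>0$. The Cauchy–Schwarz inequality and (15) give

$$\sum_{i\in S'_l}\frac1{\rho_i}\ge\frac{(1-6\beta)^2k^2}{(1+\beta)t}.$$

On the other hand, the sum of $1/\rho_i$ over all heavy $i$ with $c_i\ne\hat c_i$ has expectation at most $N_h-L$. This bounds the expected number of openings. Lemma 1 gives $s'\le2\beta^2m'$, so the expected number of updates is

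$$\omega\le(1+O(\beta))\,\alpha\,\frac{N_h-L}{k}.\tag{16}$$

The same lemma shows that no run has more than $2d$ updates.

*4) Encoding the exceptions.* Record the classes at the updates as a set of (update number, class) pairs. By (13) and (16), its entropy is at most $\omega\ln(2N_c/\beta)+\beta d=O(\beta)d\Phi$. It remains to let the decoder recognize wrong guesses.

If $\Lambda=\ln(n/d)$, give the positions of the updates. By (13) with $\lambda=\beta d$, their entropy is at most $\omega\Lambda+O(\beta)d$.

If $\Lambda=6t\ln(1/\alpha)$, use a subset $F$ of the disjoint union of the $N_h$ prototypes and the at most $2N_h$ mark numbers. Treat repairs as in Theorem 1. For each opening, put $t+1$ prototypes of $S'_l$ into $F$. Every prototype in $F$ has $c_i\ne\hat c_i$. The default of a fresh pattern is therefore wrong if and only if at least $t+1$ of its winners lie in $F$ and have $\hat c_i=g_l$. By (13) with $\lambda=3\alpha^3N_h$,

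$$H(F)\le3(t+1)\,\omega\ln\frac1\alpha+3\alpha^2td\le\omega\Lambda+\alpha d\Phi .$$

In both cases, (16) and averaging over $\tau$ yield

$$H(Y\mid\tau)\le\frac{N_h-L}{k}\,\alpha\Lambda+O(\beta)d\Phi.\tag{17}$$

Now add (14) and (17). The two leading terms sum to at most $d\Phi$, which proves (6). Q.E.D.

***Theorem 3:*** *For $D\ge2k$, one has $\ln\mathrm{GF}(n)\ge\lfloor d\rfloor\ln N_c$, and (7) holds.*

*Proof:* Disjoint winner sets can be labeled independently, which gives the first bound. For the second, take $B$ from (12). There is nothing to prove if $B=0$. Otherwise use the system with $M=\min\{\lceil e^{\theta^2t/6}\rceil,\lfloor n/B\rfloor\}$. It has at most $n$ patterns, and flipping produces $(M+1)^B$ configurations. Since $B\le d$, one has $M+1\ge\min\{e^{\theta^2t/6},n/d\}$. Q.E.D.

***Theorem 4:*** *In the plane, the majority-calibrated kWC can have $N(k)\ge n/3$ and $\pi(k)-\nu(k)\ge\frac16\sqrt{k/n}$ with probability arbitrarily close to one.*

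*Proof:* Use the domain of Section IV-B. Spread mass $n^{-2/3}$ uniformly over the positions of the hub prototypes, with class "+". Spread the remaining mass uniformly over the points $\mathbf x_j$, with classes given by fair coin tosses.

Fix $k$ and let $n\to\infty$. With probability tending to one, every hub prototype is sampled and labeled "+". Let $\Delta_j$ be the number of "+" training patterns at $\mathbf x_j$ minus the number of "−" ones. By the central limit theorem, the vector $(\Delta_j\sqrt{k/n})_j$ converges in law to a vector of independent standard normal variables $\gamma_j$. In particular, ties have vanishing probability. Apart from these exceptions, $\mathbf x_j$ is accepted exactly when $\Delta_j>0$.

Since $\mathbb E\max(\gamma_j,0)=1/\sqrt{2\pi}>0.39$, the law of large numbers gives the following for large $k$. With probability greater than $p_0$, more than $2k/5$ of the $\gamma_j$ are positive and $\sum_j\max(\gamma_j,0)>0.38k$.

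Each $\mathbf x_j$ receives $(1+o(1))n/k$ training patterns in probability. Thus, for large $n$, the following hold together with probability at least $p_0$:

$$N(k)\ge\frac n3,\qquad \pi(k)\ge\frac12-O(n^{-2/3}),\qquad \sum_j\max(\Delta_j,0)>0.38\sqrt{kn}.$$

Hub patterns are never misclassified. Among the accepted training patterns, the correct ones therefore outnumber the wrong ones by at least $\sum_j\max(\Delta_j,0)$. Hence $\nu(k)\le\frac12-0.19\sqrt{k/n}$, and the claim follows. Q.E.D.

The proof of Theorem 5 needs a covering lemma. Identify a labeled pattern $(\mathbf x,y)$ with the set of $k$ pairs $z=\{(i,y):i\in\mathrm W_k(\mathbf x)\}$. Let $u_c(z)$ be the number of these pairs with $y\ne c_i$. Put $\Gamma=d(1+\alpha\Lambda)$. Repeated entries of a list are treated as distinct.

*Lemma 2:* Let $t\le k/16$. For every list $X$ of at most $2n$ labeled patterns, there is a distribution $\mu_X$ on subsets $T\subseteq X$ with the following property. Let $c$ be any calibration, let $G=\{z\in X:u_c(z)\le t\}$, and let $V\subseteq\{z\in X:u_c(z)\ge k/2\}$. Then

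$$|T\cap V|\ge\frac{|V|}4\qquad\text{and}\qquad|T\cap G|\le\frac{|T|}8+12d\tag{18}$$

hold with $\mu_X$-probability at least $e^{-C_1\Gamma}$, where $C_1\ge1$ is absolute.

*Proof:* For a set $U$ of pairs, put $X_U=\{z\in X:|z\setminus U|>k/4\}$. Let $m=\lfloor8d\rfloor$. If $t\ge1$, also put

$$a=\min\Big\{t+1,\ \Big\lceil\frac{8\ln(2n/d)}{\ln(1/\alpha)}\Big\rceil\Big\},\qquad p=\frac{4a}k\le\frac12 .$$

To draw from $\mu_X$, choose $h$ uniformly in $\{0,\dots,m\}$ and start with $U=\emptyset$. Repeat $h$ times, stopping early if $X_U$ is empty: draw a uniform member of $X_U$ and add its pairs to $U$. If $t=0$, output $T=X_U$. Otherwise form $F\subseteq U$ by keeping each pair independently with probability $\alpha p$, and output

$$T=X_U\cup\{z\in X:|z\cap F|\ge a\}.$$

Compare this with a *guided* process that knows $c$. It draws uniformly from $X_U\cap G$ for as long as $|X_U\cap G|>|X_U|/8$. Each draw adds more than $k/4-t\ge k/8$ new pairs of the form $(i,c_i)$. There are only $N_h$ such pairs, so the process stops after at most $m$ draws. The probability of each resulting sequence under the original process is at least $8^{-m}/(m+1)$ times its guided probability.

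At the end, $|X_U\cap G|\le|X_U|/8$ and $|U|\le km$. The set $A=\{(i,y)\in U:y\ne c_i\}$ has at most $tm$ elements. Every $z\in V\setminus X_U$ has $|z\cap A|\ge k/4$, whereas every $z\in G$ has $|z\cap A|\le t$. If $t=0$, then $A$ is empty and $V\subseteq X_U$, which completes the proof in that case.

For $t\ge1$, the guided process forms $F\subseteq A$ by keeping each pair independently with probability $p$. Three estimates apply.

- Each member of $V$ lies in $T$ with probability at least $1/2$, by the binomial median bound. Hence $|T\cap V|\ge|V|/4$ with probability at least $1/3$.
- A member of $G$ satisfies $|z\cap F|\ge a$ with probability zero if $a=t+1$. Otherwise the probability is at most $\binom ta p^a\le(4e\alpha)^a\le\alpha^{a/8}\le d/(2n)$, where $\alpha\le1/16$ was used. By Markov's inequality, more than $12d$ members do so with probability at most $1/12$.
- By Markov's inequality, $|F|>12ptm$ with probability at most $1/12$.

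Thus (18) and $|F|\le12ptm$ hold together with guided probability at least $1/6$. For any such $F$, the ratio of its original probability to its guided probability, given $U$, is at least

$$\alpha^{|F|}(1-\alpha p)^{km}\ge\exp\Big(-ptm\Big(12\ln\frac1\alpha+2\Big)\Big).$$

Finally, $ptm\le32a\alpha d$ and $a\ln(1/\alpha)=O(\Lambda+\ln(1/\alpha))$. Since $\alpha\ln(1/\alpha)\le1$, the ratio is $e^{-O(\Gamma)}$. So is the remaining factor $8^{-m}/(6(m+1))$. Q.E.D.

***Theorem 5:*** *With probability at least $1-\eta$, all calibrations satisfy (10).*

*Proof:* Draw $2n$ independent labeled patterns, grouped in $n$ couples, and condition on this list $X_0$. Independent uniform signs send one member of each couple to the training sample and the other to a ghost sample. Write $\sigma_z=1$ for ghost patterns and $\sigma_z=-1$ for training patterns.

*1) Deviations on a fixed subset.* Let $f_c(z)$ equal 0 for $u_c(z)\le k/4$, equal 1 for $u_c(z)\ge k/2$, and be linear in between. For $\xi\ge d$, call $T\subseteq X_0$ *$\xi$-regular* if

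$$\sum_{z\in T}\sigma_z\le2\sqrt{|T|\xi}\qquad\text{and}\qquad\sup_c\sum_{z\in T}\sigma_zf_c(z)\le10\sqrt{|T|\xi}.\tag{19}$$

Split $T$ into the first and the second members of couples. Within either part $T'$, the signs are independent. Let $n_i$ count the members of $T'$ that have $i$ as a winner. Apply contraction to $k-u_c(z)=\sum_i\mathbf 1[(i,c_i)\in z]$, and bound each maximum by a Euclidean norm. This gives

$$\mathbb E\sup_c\sum_{z\in T'}\sigma_zf_c(z)\le\frac4k\sum_i\mathbb E\max_y\sum_{z\in T':\,(i,y)\in z}\sigma_z\le\frac4k\sum_i\sqrt{n_i}\le4\sqrt{d|T|},$$

because $\sum_in_i\le k|T|$. The supremum in (19) thus has mean at most $8\sqrt{d|T|}$. By bounded differences, a fixed $T$ fails to be $\xi$-regular with probability at most $2e^{-\xi}$.

*2) A sequence of regular subsets.* For $j=1,2,\dots$, draw $T_j$ from $\mu_{X_{j-1}}$ and put $X_j=X_{j-1}\setminus T_j$. The law $\mu$ of this sequence does not depend on the signs. Set $\xi=C_1\Gamma+\ln(32/\eta)$. By Markov's inequality and a union bound, with probability at least $1-\eta/2$ the signs satisfy

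$$\mu\{T_j\text{ is not }j\xi\text{-regular}\}\le2^{j+2}e^{-j\xi}/\eta\qquad\text{for all }j.\tag{20}$$

Fix such signs and any calibration $c$. Let $V$ be the set of ghost patterns with $u_c\ge k/2$. Modify the process by conditioning each draw on (18), applied to $X_{j-1}$ and $V\cap X_{j-1}$. By Lemma 2, this multiplies the probability of any history of length $j$ by at most $e^{jC_1\Gamma}$. The event in (20) then has probability at most $4\cdot16^{-j}$. These bounds sum to less than one, so there is a sequence in which every $T_j$ satisfies (18) and is $j\xi$-regular.

*3) Summation.* Let $v_j=|V\cap T_j|$, and let $r_j$ count the training patterns in $T_j$ with $u_c>t$. Put $r=n\bar\nu(c)$. The sets $T_j$ are disjoint, and (18) gives

$$\sum_jv_j=|V|,\qquad v_j\le(3/4)^{j-1}|V|,\qquad\sum_jr_j\le r .$$

By (18), $T_j$ contains at most $r_j+|T_j|/8+12d$ training patterns. The first inequality of (19) therefore gives

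$$|T_j|\le2r_j+\frac{|T_j|}4+24d+2\sqrt{|T_j|\,j\xi}\le2r_j+\frac{|T_j|}2+28j\xi ,$$

so $|T_j|\le4r_j+56j\xi$. The second inequality of (19) gives $v_j-r_j\le10\sqrt{|T_j|\,j\xi}$.

If $v_j\ge\max\{r_j,j\xi\}$, then $|T_j|\le60v_j$, and hence $v_j-r_j\le78\sqrt{v_j\,j\xi}$. If $v_j<r_j$ or $v_j<j\xi$, the same inequality is trivial. Summing over $j$ yields

$$|V|-r\le78\sqrt{|V|\xi}\,\sum_{j\ge1}\sqrt{j(3/4)^{j-1}}=C_2\sqrt{|V|\xi}.$$

Thus, with probability at least $1-\eta/2$, every calibration satisfies

$$|V|\le r+C_2\sqrt{r\xi}+C_2^2\xi.\tag{21}$$

*4) Removal of the ghost sample.* Suppose that the training sample admits a calibration for which $n\bar\pi(c)-1$ exceeds the right-hand side of (21). For that calibration, $|V|$ is binomial with mean $n\bar\pi(c)$. By the median bound, (21) fails with conditional probability at least $1/2$. Such training samples therefore have probability at most $\eta$. Dividing by $n$ gives (10). Q.E.D.

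***Theorem 6:*** *A calibration with $\bar\nu(c)=0$ can have $\bar\pi(c)\ge d(1+\alpha\min\{\ln(n/d),t\})/(Cn)$, with probability at least $1/5$.*

*Proof:* The argument exploits unsampled patterns, as in [18]. Take a $(B,M)$-system with $B\ge2$ and $BM^2\le n$, and put $\lambda=\frac12\ln(2M)\le M/2$. Give mass $\lambda/n$ to each pattern in the first $B-1$ blocks. Give the remaining mass to one pattern in the last block. All patterns have class 1.

A pattern in the first $B-1$ blocks is missed by the sample with probability $(1-\lambda/n)^n\ge e^{-2\lambda}=1/(2M)$. These events are pairwise negatively correlated, since $1-2\lambda/n\le(1-\lambda/n)^2$. The number $Z$ of missed patterns in one block thus has $\mathbb EZ\ge1/2$ and $\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2$. Hence

$$\Pr(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac13 .$$

It follows that, with probability at least $1/5$, at least $(B-1)/6$ of these blocks contain a missed pattern. Flip one missed pattern in each of them. The resulting calibration has $\bar\nu=0$ and

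$$\bar\pi\ge\frac{(B-1)\lambda}{6n}\ge\frac{B\ln(2M)}{24n}.$$

The $(\lfloor d\rfloor,1)$-system gives $\bar\pi\ge d/(Cn)$. If $\alpha d\ge6$, use (12) with $\theta=1$ and $M=\lfloor\min\{e^{t/6},\sqrt{n/d}\}\rfloor$. Then $\max\{2,\alpha d/6\}\le B\le d$ and $\ln(2M)\ge\frac16\min\{t,\ln(n/d)\}$. The better of the two systems proves the theorem. Q.E.D.
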